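# A Short Proof that Greedy Search Computes Coverage-Based Prime Implicant Explanations for Tree-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A coverage-based prime implicant explanation (CPI-Xp) is a sufficient reason for a prediction that cannot be generalised under the constraints linking the features. Audemard et al. gave a greedy algorithm that computes one for a binary tree-based classifier, when the constraints say that thresholds are ordered and that categorical values exclude each other. We give a simpler proof of its correctness. It rests on one property of binary clauses, obtained by flipping a single variable. The same property shows that the usual deletion algorithm, suitably ordered, returns a minimal CPI-Xp with one implicant test per Boolean condition. The original algorithm meets this bound if rejected steps are not tried again. Otherwise it may need quadratically many tests.

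## 1 Introduction

Formal eXplainable AI (XAI) looks for explanations that come with a guarantee. An *abductive explanation* for a prediction is a set of characteristics of the instance that forces this prediction [Ignatiev *et al.*, 2019]. When the characteristics are linked by a domain theory, even a subset-minimal explanation can be needlessly specific: it may require a temperature above 39 degrees where 37 would do.

*Coverage-based prime implicant explanations* (CPI-Xps) [Cooper and Amgoud, 2023] avoid this defect, but recognising them is $\Pi_2^p$-complete in general. [Audemard *et al.*, 2026] showed that the domain theories of tree-based models are easier to handle. Their main result (Proposition 4 in their paper) is that a greedy algorithm, **CPI-Xp-TBM**, always terminates with a CPI-Xp. They deduce that a CPI-Xp can be found in polynomial time for a decision tree, and with linearly many calls to an NP oracle for a random forest or a boosted tree.

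Their development has three preparatory steps. Entailment is decomposed over the attributes, most specific generalisations are lifted from one attribute to a whole term, and these generalisations are listed in five cases. (We compare with this chain of statements. The proofs are in a separate supplement, which we have not consulted.) For numerical attributes, [Amadori *et al.*, 2026, Proposition 2] show briefly that a sufficient box is maximal when no extension by one cell is sufficient. Reaching CPI-Xps from there takes their translation between terms and boxes (Proposition 4(iii)), and categorical attributes are outside their model. Earlier, [Izza *et al.*, 2024] widened explanations greedily, with separate routines for ordinal and categorical attributes.

In this paper, we *derive the correctness and the cost of* **CPI-Xp-TBM** *from a single property of binary clauses*, in the full setting of [Audemard *et al.*, 2026]. The decomposition, the five cases and the boxes are all dispensed with. The types of the attributes matter only when checking that the literals can be put in a suitable order. Along the way, we show that one pass of literal deletion in that order yields a *minimal* CPI-Xp, with no further minimisation. We also correct the count of implicant tests: the linear bound stated for **CPI-Xp-TBM** requires that rejected steps be remembered.

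The tools are classical. Deletion is the standard way to get subset-minimal explanations, with or without a domain theory [Ignatiev *et al.*, 2019; Audemard *et al.*, 2024]. Loosening conditions greedily to gain generality appears in [Audemard *et al.*, 2023; Izza *et al.*, 2024]. Our successors are those of the implication graph [Aspvall *et al.*, 1979]. Our key property can be read as a case of variable forgetting [Lang *et al.*, 2003], and its proof is the flip familiar from blocked clauses [Kullmann, 1999]. The contribution is to show that this property carries the whole result.

Section 2 fixes the setting, Section 3 contains the proof, and Section 4 concludes. The counting of tests is deferred to an appendix.

## 2 Formal Preliminaries

**Classification and tree-based models.** Let $f$ be a binary classifier over attributes $A_1,\ldots,A_n$. It is a decision tree, a random forest (a majority vote of decision trees), or a boosted tree (the sign of a sum of regression trees). Let $B_i^1,\ldots,B_i^{c(i)}$ be the Boolean conditions on $A_i$ that occur in $f$, and let $m=\sum_i c(i)$. We regard $f$ as a Boolean function of these $m$ variables. Its *domain theory* $\Sigma$ is the conjunction of the following clauses.

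- For a numerical $A_i$, the condition $B_i^j$ means $A_i>v_i^j$, where $v_i^1<\cdots<v_i^{c(i)}$. The clauses are $\overline{B_i^j}\vee B_i^{j-1}$ for $2\le j\le c(i)$.
- For a categorical $A_i$, the condition $B_i^j$ means $A_i=v_i^j$. The clauses are $\overline{B_i^j}\vee\overline{B_i^k}$ for $j\ne k$. As in [Audemard *et al.*, 2026], $A_i$ need not take one of the listed values.
- A Boolean $A_i$ contributes no clause.

Thus every clause has two literals, on distinct variables. We say that $\alpha$ *entails* $\beta$, written $\alpha\models_\Sigma\beta$, when $\Sigma\wedge\alpha\models\beta$. *Equivalence*, written $\equiv_\Sigma$, is entailment in both directions.

**Abductive explanations.** Fix an instance $\boldsymbol{x}$, that is, a model of $\Sigma$, and let $t_{\boldsymbol{x}}$ be the set of the $m$ literals it satisfies. A *candidate* is a subset of $t_{\boldsymbol{x}}$, read as a conjunction. Put $f^*=f$ if $f(\boldsymbol{x})=1$, and $f^*=\neg f$ otherwise.

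**Definition 1.** *A candidate $t$ is:*

- *an* abductive explanation (wAXpc) *if $t\models_\Sigma f^*$;*
- *a* CPI-Xp *if it is a wAXpc and every wAXpc $u$ with $t\models_\Sigma u$ satisfies $u\models_\Sigma t$;*
- *a* minimal CPI-Xp (mCPI-Xp) *if it is a CPI-Xp and none of its proper subsets is one.*

Deciding whether a candidate is a wAXpc is called an *implicant test*.

**Example 1.** *Let $P=(A_1>37)$ and $Q=(A_1>39)$, and let $R$ be the condition on a Boolean attribute $A_2$. Then $\Sigma=\overline{Q}\vee P$. Consider a decision tree computing $f=(R\wedge P)\vee(\overline{R}\wedge\overline{Q})$. For $t_{\boldsymbol{x}}=\{P,Q,R\}$, both $\{P,R\}$ and $\{Q,R\}$ are subset-minimal wAXpcs. Only the first is a CPI-Xp.*

## 3 Computing CPI-Xps

The proof uses one operation on candidates: give up a literal but keep its immediate consequences.

**Definition 2.** *A* successor *of a literal $\ell$ is a literal $\ell'$ such that $\overline{\ell}\vee\ell'$ is a clause of $\Sigma$. The* relaxation *of a candidate $t$ at $\ell\in t$ is*
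$$t/\ell=(t\setminus\{\ell\})\cup\{\ell' \mid \ell' \text{ is a successor of } \ell\}.$$

A literal entails its successors, so $t\models_\Sigma t/\ell$. Hence $\boldsymbol{x}$ satisfies $t/\ell$, which is again a candidate. The key property is that relaxing at $\ell$ preserves every consequence that does not mention $\ell$:

**Proposition 1.** *Let $t,u$ be candidates and let $\ell\in t\setminus u$. If $t\models_\Sigma u$, then $t/\ell\models_\Sigma u$.*

*Proof.* Let $\boldsymbol{y}$ satisfy $\Sigma$ and $t/\ell$, and obtain $\boldsymbol{z}$ from $\boldsymbol{y}$ by making $\ell$ true. This change can only falsify a clause of the form $\overline{\ell}\vee\ell'$, and such a clause remains satisfied by $\ell'\in t/\ell$. So $\boldsymbol{z}$ satisfies $\Sigma$ and $t$, hence $u$. As $u$ contains neither $\ell$ nor $\overline{\ell}$, $\boldsymbol{y}$ satisfies $u$ too. ∎

List $t_{\boldsymbol{x}}$ as $\ell_1,\ldots,\ell_m$: first the positive literals by decreasing superscript, then the negative ones by increasing superscript, breaking ties arbitrarily. Then *every literal precedes its successors*. Indeed, a step to a successor goes from $B_i^j$ to $B_i^{j-1}$, from $\overline{B_i^{j-1}}$ to $\overline{B_i^j}$, or from a positive literal to a negative one.

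Algorithm 1 is the usual deletion loop in this order. Its input is any formula $\varphi$ entailed by $t_{\boldsymbol{x}}$.

**Algorithm 1** $\mathbf{del}(\varphi)$

```
t ← t_x
for k = 1, …, m do
    if t \ {ℓ_k} ⊨_Σ φ then t ← t \ {ℓ_k}
return t
```

**Proposition 2.** *The candidate $t=\mathbf{del}(\varphi)$ entails $\varphi$, and:*

*(a) no relaxation of $t$ entails $\varphi$;*

*(b) every candidate $u$ with $t\models_\Sigma u\models_\Sigma\varphi$ contains $t$.*

*In particular, $\mathbf{del}(f^*)$ is an mCPI-Xp, obtained with exactly $m$ implicant tests.*

*Proof.* The current candidate entails $\varphi$ throughout the loop. If $\ell_k\in t$, the candidate rejected at step $k$ contains $t\setminus\{\ell_k\}$ and $\ell_{k+1},\ldots,\ell_m$. So it contains $t/\ell_k$, which gives (a). For (b), a literal $\ell\in t\setminus u$ would give $t/\ell\models_\Sigma u\models_\Sigma\varphi$ by Proposition 1, contradicting (a). For $\varphi=f^*$, (b) shows that a wAXpc entailed by $t$ entails $t$ and is not a proper subset of $t$. ∎

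**Example 2** (Example 1 continued). *In the order $Q,P,R$, Algorithm 1 deletes $Q$ and returns the CPI-Xp $\{P,R\}$. The order matters: starting with $P$, the successor of $Q$, would give $\{Q,R\}$.*

Proposition 2 already shows that linearly many implicant tests suffice to find a CPI-Xp. We now turn to **CPI-Xp-TBM** itself.

**Definition 3.** *A candidate $g$ is a* strict generalisation *of a candidate $w$ if $w\models_\Sigma g$ and $g\not\models_\Sigma w$. It is* most specific *if every strict generalisation of $w$ that entails $g$ is equivalent to $g$. The set $\mathbf{msg}(w)$ contains one representative of each equivalence class of most specific generalisations of $w$.*

There are finitely many candidates, so every strict generalisation of $w$ is entailed by a member of $\mathbf{msg}(w)$. Moreover, Proposition 2 with $\varphi=u=w$ says that $s=\mathbf{del}(w)$ satisfies:
$$s\subseteq w,\qquad s\equiv_\Sigma w,\qquad\text{every relaxation of } s \text{ is a strict generalisation of } w.\tag{1}$$

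Algorithm 2 restates **CPI-Xp-TBM**. In each *round* of the while-loop, the members of $\mathbf{msg}(w_i)$ are tested in any order until one is accepted. The variables $cx$ and $t'$ of the original listing are $w_1\cup\cdots\cup w_{i-1}$ and $w_i$. Its exit on $t'=\emptyset$ is covered by $\mathbf{msg}(\emptyset)=\emptyset$.

**Algorithm 2** **CPI-Xp-TBM** [Audemard *et al.*, 2026]

```
for i = 1, …, n do w_i ← the literals of t_x about A_i
for i = 1, …, n do
    while some g ∈ msg(w_i) satisfies g ∪ ⋃_{j≠i} w_j ⊨_Σ f* do
        w_i ← g
return w_1 ∪ … ∪ w_n
```

**Proposition 3** (main result of [Audemard *et al.*, 2026]). *Every run of* **CPI-Xp-TBM** *terminates and returns a CPI-Xp.*

*Proof.* Each update strictly generalises some $w_i$, so the run terminates. The union of the $w_i$ is a wAXpc at the start and after each update.

Let $w_1,\ldots,w_n$ be the final values and let $u$ be a wAXpc entailed by the output. Put $s_i=\mathbf{del}(w_i)$ and $s=\bigcup_i s_i$. By (1), $s$ is equivalent to the output, so it suffices to show that $s\subseteq u$.

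Suppose that $\ell\in s_i\setminus u$. By (1), some $g\in\mathbf{msg}(w_i)$ entails $s_i/\ell$. The last round for $A_i$ rejected the union of $g$ with the values then held by the other $w_j$, and those values entail the final ones. So the rejected candidate entails $s_i/\ell$ and every $s_j$ with $j\ne i$, hence $s/\ell$. But $s/\ell\models_\Sigma u\models_\Sigma f^*$ by Proposition 1, so this candidate should have been accepted. ∎

This completes the correctness proof. Proposition 1 also tells us how to compute $\mathbf{msg}$ and how many tests are made:

**Proposition 4.** *The set $\mathbf{msg}(w)$ can be computed in polynomial time, as a set of relaxations of $\mathbf{del}(w)$.* **CPI-Xp-TBM** *makes at most $c(i)(c(i)+1)/2$ implicant tests for $A_i$. If it skips every relaxation at a literal where a relaxation has already been rejected, it returns the same result with at most $c(i)$ tests for $A_i$, hence at most $m$ in total.*

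The bound $c(i)$ is stated in [Audemard *et al.*, 2026] without the skipping rule. The rule is needed, because the published listing recomputes $\mathbf{msg}$ in each round:

**Example 3.** *Take one categorical attribute with $2k$ conditions $B^1,\ldots,B^{2k}$, all false in $\boldsymbol{x}$. Let $f$ compute $\overline{B^1}\wedge\cdots\wedge\overline{B^k}$, the other conditions occurring in redundant nodes. Each most specific generalisation drops one literal. If they are tried by increasing superscript, there are $k+1$ rounds and each begins with $k$ rejections.*

It remains to account for the cost of one test. A candidate $t$ fails it exactly when some model of $\Sigma\wedge t$ falsifies $f^*$. This is an NP question, since $f$ can be evaluated in polynomial time. For a decision tree, it asks whether $\Sigma\wedge t\wedge\pi$ is satisfiable for the term $\pi$ of some path to a leaf of the other class. Each such formula is a 2-CNF, whose satisfiability is decidable in linear time [Aspvall *et al.*, 1979].

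Hence both algorithms run in polynomial time for decision trees. For random forests and boosted trees, they run in polynomial time with one NP oracle call per implicant test.

## 5 Conclusion

We derived the correctness of **CPI-Xp-TBM** and its corrected cost from one fact: replacing a literal by its successors preserves the consequences that do not mention it. The same fact shows that a single ordered pass of deletion returns an mCPI-Xp.

[Audemard *et al.*, 2026] ask for other conditions on the domain theory under which their algorithm stays correct. The proofs of Propositions 1 to 3 supply one. They only require that each clause have two literals on distinct variables, and that $t_{\boldsymbol{x}}$ can be ordered with every literal before its successors. With $\mathbf{msg}$ as in Definition 3, these propositions therefore hold for every Boolean classifier and every such theory with an acyclic implication graph, even if its clauses link different attributes.

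## Appendix: Proof of Proposition 4

*Computing $\mathbf{msg}$.* Let $s=\mathbf{del}(w)$. A strict generalisation of $w$ is entailed by $s$ and omits some $\ell\in s$, so it is entailed by $s/\ell$ (Proposition 1). Each $s/\ell$ is itself a strict generalisation of $w$, by (1). Hence $\mathbf{msg}(w)$ is obtained by keeping the logically strongest relaxations of $s$, one per equivalence class. Computing $s$ and comparing its relaxations take polynomially many 2-CNF satisfiability tests. Other representatives would give the same answers to the implicant tests, so we may count with these.

*The first bound.* Fix $i$. Since $\mathbf{del}(w_i)\subseteq w_i$ and no clause links two attributes, $w_i$ stays within the $c(i)$ literals of $t_{\boldsymbol{x}}$ about $A_i$. A round makes at most one test per literal of $w_i$. An accepted relaxation $s/\ell$ does not entail $\ell$, since otherwise it would entail $s$. So $\ell$ belongs to no later value of $w_i$. Round $k$ therefore makes at most $c(i)-k+1$ tests, and these add up to at most $c(i)(c(i)+1)/2$.

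*The second bound.* Suppose that $s/\ell$ is rejected and that $s'/\ell$ comes up in a later round for $A_i$. Then $s\models_\Sigma s'\models_\Sigma s'/\ell$ and $\ell\notin s'/\ell$, so $s/\ell\models_\Sigma s'/\ell$ by Proposition 1. The other $w_j$ have not changed, so $s'/\ell$ would be rejected too. Skipping it leaves the sequence of updates unchanged. Each literal then gives rise to at most one test, whether accepted or rejected. ∎
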